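# The Exact Speed-Up Limit of Federated Hierarchical Ensemble Distillation on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

FedHEAD adds to federated averaging (FedAvg) a phase in which a random leader in each network sector distills the sector's ensemble on its own data. We determine how much speed this phase can gain on $L$-smooth linear least squares, with full-batch gradients, a constant step size $\eta\le 1/L$, and no early stopping. Speed is measured by the relaxation time, which is the cumulative influence of the initial model. We give a formula for the supremum of the speed-up over FedAvg across all datasets and networks, and show that four clients in five dimensions approach it. If distillation takes at most twice as many steps as local training, the speed-up is at most 2, so it never exceeds FedHEAD's twofold communication cost. Longer distillation leads to a phase transition. For $\eta=1/L$, it occurs when the ratio of distillation steps to local steps crosses an explicit constant $r^*\approx 75.05$. Below $r^*$, the speed-up is bounded and the expected model always converges. Above $r^*$, FedHEAD diverges exponentially on some instances for every choice of leaders. On other instances its relaxation time is of the order of the square root of FedAvg's, which is best possible.

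## 1. Introduction

Ensemble distillation is a common supplement to parameter averaging in federated learning (FL). FedDF [7] performs it at the server using a reference dataset. Chowdhury, Liang, Tizghadam and Albanese [4] moved it into the network with FedHEAD. The clients are grouped into sectors, and a random leader in each sector distills the sector's ensemble on its own inputs. A round consists of $n_l$ local steps and $n_s$ distillation steps. It costs two exchanges between each sector and the server, whereas a round of hierarchical FedAvg [8] costs one [4, Table 1].

The analysis in [4] gives an upper bound in which distillation steps are added to the iteration count. By comparing it with an upper bound for FedAvg, the authors conclude that FedHEAD is faster when enough distillation steps are taken. Such a comparison does not reveal how large the true gain can be, or whether it pays for the second exchange. We answer these questions for least squares, allowing any number of clients with arbitrary non-commuting Hessians. Related works are reviewed in Appendix A.

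The following contributions concern full-batch gradients and, unless stated otherwise, a constant step size without early stopping.

- We prove that the relaxation time of FedHEAD is at least $1/S$ times that of FedAvg on every instance, where $S$ is given by a scalar minimax formula. A four-client construction shows that $S$ cannot be lowered for any $n_l$, $n_s$ and $\eta\le1/L$. When $n_s\le 2n_l$, we have $S\le 2$.

- We show that unbounded speed-up and instability begin at the same threshold. Beyond it, the same construction produces both divergence and square-root acceleration, although the algorithm stores no momentum. We prove that no instance does better than a square root.

- For $n_s=n_l$, we show that the worst-case root-mean-square contraction of $t$ rounds of FedHEAD lies between those of $t$ and $2t$ rounds of FedAvg. For realizable labels and $n_s\le2n_l$, we show that no early stopping rule yields more than a constant speed-up.

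## 2. Preliminaries

We use the network model of [4]. There are $M$ sectors of $K$ clients. Client $k$ of sector $m$ has weight $p_{km}>0$, and the weights sum to one. Let $p_m=\sum_k p_{km}$ and $q_{km}=p_{km}/p_m$.

The model is $f(x;w)=x^\top w$ with $w\in\mathbb R^d$. Both training and distillation use the loss $\frac12(f-y)^2$. Let $H_{km}$ be the average of $xx^\top$ over the client's inputs. An *instance* is a network with datasets satisfying

$$0\preceq H_{km}\preceq LI,\qquad H:=\textstyle\sum_{k,m}p_{km}H_{km}\succ0 .$$

It is *realizable* if some $w^*$ fits all labels exactly. Unless stated otherwise, both algorithms use full-batch gradient descent with the same step size $\eta\in(0,1/L]$ and the same $n_l\ge1$, and every leader takes $n_s\ge1$ distillation steps.

Run an algorithm from two initial models with the same leaders, and let $e_t$ be the difference between the two global models after $t$ rounds. On a realizable instance, the run started at $w^*$ stays there, so $e_t$ may be read as the optimization error.

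**Definition 1 (Relaxation time)** *The relaxation time of an algorithm on an instance is*

$$T=\sup_{\|e_0\|=1}\ \sum_{t\ge0}\mathbb E\|e_t\| .$$

*We denote it by $T_{\rm avg}$ for FedAvg and $T_{\rm head}$ for FedHEAD. The speed-up is $T_{\rm avg}/T_{\rm head}$.*

An error decaying as $(1-\lambda)^t$ has relaxation time $1/\lambda$. On non-realizable instances the two algorithms may have different limits. We compare their speeds, not the quality of those limits.

## 3. Limits of Hierarchical Ensemble Aggregation via Distillation

We first write one round of FedHEAD as a random matrix. We then state the speed-up limit and the stability threshold, followed by results on variants of the algorithm.

### 3.1. Description of the FedHEAD Recursion

Define

$$B_{km}=I-(I-\eta H_{km})^{n_l},\qquad P_{km}=I-(I-\eta H_{km})^{n_s}.$$

Let $B_m=\sum_kq_{km}B_{km}$, $P_m=\sum_kq_{km}P_{km}$ and $B=\sum_mp_mB_m$. All these matrices lie between $0$ and $I$, and $B\succeq\eta H\succ0$. We write $\|x\|_B^2=x^\top Bx$.

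**Local training phase.** After local training, the difference $e_t$ becomes $(I-B_m)e_t$ in the average of sector $m$ and $(I-B)e_t$ in the global average. FedAvg ends its round here. Hence

$$T_{\rm avg}=1/\lambda,\qquad \lambda:=\lambda_{\min}(B).$$

**Sector distillation phase.** Sector $m$ draws a leader $k_m$ with probabilities $q_{km}$, independently across sectors and rounds. Since the model is linear, the sector's ensemble is the model with the sector's average parameters. The leader's student starts at the global average, and its displacement is $P_{k_mm}$ times the difference between teacher and student. Averaging the students gives

$$e_{t+1}=(I-\hat G_t)e_t,\qquad \hat G_t=B+\sum_mp_mP_{k_mm}(B_m-B).\tag{1}$$

Therefore $\mathbb Ee_t=F^te_0$, where

$$F=I-G,\qquad G=B+\sum_mp_mP_m(B_m-B).\tag{2}$$

Distillation thus adds to $B$ a covariance across sectors. This covariance need be neither symmetric nor positive semidefinite.

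### 3.2. Speed-Up and Stability Analysis of FedHEAD

Let $r=n_s/n_l$, $\bar s=1-(1-\eta L)^{n_l}$ and $\varphi(s)=1-(1-s)^r$. Then $B_{km}$ has spectrum in $[0,\bar s]$, and $P_{km}=\varphi(B_{km})$. For $c>0$, put

$$g_c(s)=\frac{(\varphi(s)-cs)^2}{4cs},$$

extended continuously by $g_c(0)=0$. Our results depend on two numbers:

$$D=\min_{c>0}\ \max_{0\le s\le\bar s}g_c(s),\qquad S=\inf_{c>0}\ \sup_{0\le s\le\bar s}\frac{1+\varphi(s)}{(1-g_c(s))_+}.\tag{3}$$

Here $1/0=\infty$, so $S<\infty$ exactly when $D<1$. The minimum exists because $g_c(\bar s)\to\infty$ as $c\to0$ or $c\to\infty$.

**Theorem 2** *Fix $\eta\le1/L$, $n_l$ and $n_s$. Every instance satisfies*

$$T_{\rm head}\ \ge\ \max\left\{\frac{T_{\rm avg}}{S},\ \frac{2}{\sqrt5}\sqrt{T_{\rm avg}}\right\}.\tag{4}$$

*The supremum of $T_{\rm avg}/T_{\rm head}$ over all instances equals $S$. It is unchanged if we allow only realizable instances with $M=K=2$ and $d=5$.*

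**Theorem 3** *Fix $\eta\le1/L$, $n_l$ and $n_s$.*

*(a) If $D<1$, the expected global model converges on every instance. If also $\max_mp_m<4(1-D)$, then $\mathbb E\|e_t\|^2\to0$.*

*(b) If $D>1$, there is an instance on which $\|e_t\|$ grows exponentially for almost every $e_0$ and every sequence of leaders.*

*(c) If $D>1$, there is a family of instances with $T_{\rm avg}\to\infty$ and $T_{\rm head}=\Theta(\sqrt{T_{\rm avg}})$.*

*The instances in (b) and (c) are realizable and have $M=K=2$ and $d=5$.*

All these examples can be chosen with strongly convex local losses. The next result evaluates (3).

**Corollary 4** *(a) If $n_s\le2n_l$, then $S\le2$.*

*(b) If $\eta=1/L$, then $S=2$ exactly when $r\le2$. Moreover, $D<1$ for $r<r^*$ and $D>1$ for $r>r^*$, where*

$$r^*=\min_{0<x<\sqrt2-1}\ \frac{\ln(1-2x-x^2)}{\ln\big(1-(3-2\sqrt2)x^2\big)} .\tag{5}$$

*(c) For every $\eta\le1/L$ and $n_l$, we have $D>1$ for all sufficiently large $n_s$.*

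Numerically, the minimum in (5) occurs near $x=0.287$ and gives $r^*\approx75.05$. Table 1 shows how slowly the limit grows before this point.

Table 1: Largest possible speed-up for $\eta=1/L$. Decimals are numerical evaluations of (3).

| $n_s/n_l$ | $\le2$ | 10 | 20 | 50 | $>r^*$ |
|---|---|---|---|---|---|
| $S$ | 2 | 2.3 | 2.9 | 7.5 | $\infty$ |

FedHEAD uses $2M$ server round trips per round, and hierarchical FedAvg uses $M$. By Corollary 4(a), $2MT_{\rm head}\ge MT_{\rm avg}$ on every instance when $n_s\le2n_l$. By this measure, short distillation never saves communication. In the case $n_s=n_l$, which is singled out in [4, Remark 3], the comparison holds at every time.

**Theorem 5** *Suppose $n_s=n_l$, and let $\rho=1-\lambda$ be the contraction factor of FedAvg. For every instance and every $t\ge1$,*

$$\rho^{2t}\ \le\ \sup_{\|e_0\|=1}\big(\mathbb E\|e_t\|^2\big)^{1/2}\ \le\ \rho^{t}.$$

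The proof of Theorem 2 reduces the covariance in (2) to a scalar inequality with one multiplier $c$. At the optimal multiplier, two curvatures certify tightness. We realize them in four clients whose datasets differ only by reflections of the features. The details are in Appendices B to D.

### 3.3. Extension to Early Stopping, Fixed Leaders and FedHEAD+

Theorem 3(b) does not contradict [4, Theorem 2]. That theorem uses the step sizes $\eta_\tau=2/(\mu(\tau+\gamma))\le1/(4L)$, where $\tau$ counts iterations, $\mu$ is the strong convexity constant and $\gamma>0$. It also stops distillation as soon as the averaged student has a smaller global distillation loss than $w^*$. The next result shows what stopping can achieve.

**Proposition 6** *Consider a realizable instance with full-batch gradients, and let $e_t$ be the error relative to $w^*$.*

*(a) Let $\eta\le1/L$ be constant and $n_s\le2n_l$. Each leader may stop after any number of steps in $\{0,\dots,n_s\}$, using $w^*$, the past, and the identities of the current leaders. Under any such rule, some unit $e_0$ satisfies $\mathbb E\|e_t\|\ge1-\sqrt{6t/T_{\rm avg}}$ for all $t$. Consequently, $T_{\rm head}\ge T_{\rm avg}/18$.*

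*(b) Use the step sizes and stopping rule of [4], checking the rule before each step. Once $4L/\mu$ rounds have been completed, distillation never changes the model again.*

The experiments in [4] favor random leaders over fixed ones. Theorem 5 and the next result give a theoretical distinction between the two.

**Proposition 7** *Let $\eta=1/L$, $n_s=n_l$ and $q_{km}=1/K$, and keep the leaders fixed. An instance with exponential divergence exists if and only if $K\ge10$.*

Both propositions are proved in Appendix E. Finally, FedHEAD+ and FedDF distill at the server, starting from the parameter average. For a linear model, that student already equals its teacher on every input. At a constant step size, FedHEAD+ therefore coincides with FedHEAD, and FedDF with FedAvg. Theorems 2, 3 and 5 thus also compare FedHEAD+ with FedDF in rounds, for any reference dataset.

## 4. Conclusion

We have determined the largest factor by which FedHEAD can shorten the relaxation time of FedAvg on least squares with full-batch, constant-step training. With at most twice as many distillation steps as local steps, the factor does not exceed the added communication cost. It becomes unbounded at the same threshold beyond which divergent instances exist, and the best acceleration beyond that threshold is a square root. These results do not address test accuracy or the benefits of nonlinear ensembles. We leave open whether $D<1$ implies mean-square stability without a condition on the sector weights.

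# Supplementary Material

## Appendix A. Related Works

**Theory of distillation in FL.** The closest work is [4], which supplies the algorithm and upper bounds. Afonin and Karimireddy [1] study two agents performing kernel regression and show that alternating distillation degrades the model toward zero. Park et al. [9, 10] prove statistical rates for distillation with public inputs and no sector hierarchy. We know of no earlier lower bound on the speed of FedHEAD, and no earlier stability threshold for it.

**Local updates on quadratics.** The description of FedAvg through the matrix $B$ is standard; see Charles and Konečný [2]. Wang [12] finds the exact worst-case fixed-point bias of local updates by reducing non-commuting Hessians to distributions on at most three curvatures. Our two-curvature certificate is similar in spirit. The round matrices in those works are symmetric, whereas our acceleration example relies on the asymmetry of (2). Our use of a multiplier and a frequency-domain inequality follows standard practice in robust control, as applied to optimization in [6].

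**Square-root acceleration.** The accelerated example behaves like a damped oscillator, as does the heavy-ball method [11]. Square-root limits are known for lifted Markov processes [3, 5]. We borrow from [5] the idea of bounding a relaxation time through a smallest singular value, which gives the second term in (4).

## Appendix B. Proof of Theorem 2

For real or complex vectors indexed by sectors, let $\bar u=\sum_mp_mu_m$ and

$$\operatorname{Cov}(u_m,v_m)=\sum_mp_m(u_m-\bar u)^*(v_m-\bar v),\qquad \operatorname{Var}(u_m)=\operatorname{Cov}(u_m,u_m).$$

Then $x^*(G-B)y=\operatorname{Cov}(P_mx,B_my)$. We repeatedly use that a variance is at most the second moment about any fixed vector, and that $A^2\preceq A$ when $0\preceq A\preceq I$.

### B.1. The Lower Bounds

**Lemma 8** *Let $0\preceq P'_m\preceq I$ and $G'=B+\sum_mp_mP'_m(B_m-B)$. Then $\|G'y\|^2\le\frac54\|y\|_B^2$ for all $y$.*

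**Proof** Replacing every $P'_m$ by $P'_m-\frac12I$ leaves $G'$ unchanged. Hence $\|G'y\|\le\|By\|+\frac12\operatorname{Var}(B_my)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\|G'y\|^2\le\tfrac54\big(\|By\|^2+\operatorname{Var}(B_my)\big)=\tfrac54\sum_mp_m\|B_my\|^2\le\tfrac54\|y\|_B^2 .\qquad\blacksquare$$

**Lemma 9** *Let $c,\sigma>0$, and let $P'_{km}\succeq0$ commute with $B_{km}$. Suppose each joint eigenvalue $(s,\phi)$ of $(B_{km},P'_{km})$ is either $(0,0)$ or satisfies*

$$s>0,\qquad 1+\phi\le\sigma(1-g),\quad\text{where } g=\frac{(\phi-cs)^2}{4cs}.$$

*Define $G'$ by (2) with $P'_m=\sum_kq_{km}P'_{km}$ in place of $P_m$. Then, for all $z,y\in\mathbb R^d$,*

$$(z^\top G'y)^2\le\sigma\,\|z\|_B^2\;y^\top G'y.\tag{6}$$

**Proof** For real $x,y$, the inequality $4c\,a^\top b\le\|a+cb\|^2$ and Jensen's inequality within each sector give

$$4\operatorname{Cov}(P'_mx,B_my)\le\frac1c\operatorname{Var}(P'_mx+cB_my)\le\frac1c\sum_{k,m}p_{km}\|P'_{km}x+cB_{km}y\|^2 .$$

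Thus

$$4x^\top G'y\le\sum_{k,m}p_{km}\Big(4x^\top B_{km}y+\frac1c\|P'_{km}x+cB_{km}y\|^2\Big).$$

Expand each summand in that client's joint eigenbasis. Directions with $s=0$ contribute nothing. In any other direction, let $\xi$ and $\omega$ be the coordinates of $x$ and $x+y$. The contribution is

$$s\big[-4(1-g)\xi^2+2(2+\phi-cs)\xi\omega+cs\,\omega^2\big].$$

The hypothesis implies $g<1$. Maximizing over $\xi$ bounds the contribution by

$$s\omega^2\Big[cs+\frac{(2+\phi-cs)^2}{4(1-g)}\Big]=s\omega^2\,\frac{1+\phi}{1-g}\le\sigma s\omega^2 .$$

Summing gives $4x^\top G'y\le\sigma\|x+y\|_B^2$. With $x=\theta z-y$, this reads

$$\sigma\theta^2\|z\|_B^2-4\theta\,z^\top G'y+4y^\top G'y\ge0\quad\text{for all }\theta\in\mathbb R.$$

The discriminant is nonpositive, which is (6). ∎

We now prove (4), and may assume $T_{\rm head}<\infty$. Since $\|F^te_0\|\le\mathbb E\|e_t\|$, the series $\sum_tF^t$ converges to $G^{-1}$, and $T_{\rm head}\ge\|G^{-1}\|$. Let $x$ be a unit vector with $Bx=\lambda x$.

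Lemma 8 gives $\|Gx\|\le\sqrt{5\lambda}/2$. Hence $\|G^{-1}\|\ge2/\sqrt{5\lambda}$.

If $S<\infty$, Lemma 9 applies to $G$ for every $\sigma>S$ with a suitable $c$. Taking $z=x$ and $y=G^{-1}x$ gives $1\le\sigma\lambda\,x^\top G^{-1}x$. Letting $\sigma\downarrow S$ yields $\|G^{-1}\|\ge1/(S\lambda)$. This proves (4).

### B.2. The Four-Client Construction

For $s_1,s_2\in(0,\bar s]$ and $y\in\mathbb R^2$ with $0<\|y\|\le1$, define

$$u_i=\frac{y_i\varphi(s_i)}{\sqrt{s_i}},\qquad v_i=y_i\sqrt{s_i},\qquad J=I+uv^\top,\qquad \Delta=\det J=1+u^\top v\in[1,2].$$

The symmetric part of $uv^\top$ has eigenvalues $\frac12(u^\top v\pm\|u\|\|v\|)$. Therefore

$$j_0:=\min_{\|o\|=1}o^\top Jo=1-\tfrac12\big(\|u\|\|v\|-u^\top v\big)\le1.$$

**Lemma 10** *Suppose either $1/S<\beta<1$, or $\beta=0$ and $D>1$. Then $s_1,s_2$ and $y$ can be chosen with $0<\|y\|<1$ and $j_0<\beta\Delta$.*

**Proof** Let $\Psi(c)=\max_{0\le s\le\bar s}[g_c(s)+\beta(1+\varphi(s))]$. In both cases, (3) implies $\Psi(c)>1$ for all $c$. The function $\Psi$ is continuous and tends to infinity at both ends of $(0,\infty)$, so it has a minimizer $c_0$.

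The maximizing values of $s$ at $c_0$ form a compact set, which excludes $0$ because $\beta<1$. Consider the continuous derivative

$$\partial_cg_c(s)=\frac14\Big(s-\frac{\varphi(s)^2}{c^2s}\Big).$$

At $c_0$ it cannot have one strict sign on the whole maximizing set. Otherwise, by compactness, a small change in $c$ would decrease $\Psi$. So there are maximizers $s_1,s_2$, possibly equal, and a unit vector $y$ with $\sum_iy_i^2\,\partial_cg_{c_0}(s_i)=0$. This says that $\|u\|=c_0\|v\|$. Hence

$$\sum_iy_i^2g_{c_0}(s_i)=\frac{\|u\|^2}{4c_0}-\frac{u^\top v}{2}+\frac{c_0\|v\|^2}{4}=1-j_0 .$$

It follows that $1-j_0+\beta\Delta=\Psi(c_0)>1$. The strict inequality $j_0<\beta\Delta$ survives a slight shrinking of $y$. ∎

**Lemma 11** *Fix $s_1,s_2$ and $y$ with $0<\|y\|<1$. There are $C>0$ and $\varepsilon_0\in(0,1)$ with the following property. For every invertible $W\in\mathbb R^{2\times2}$ with $\|W\|\le\varepsilon_0$, some realizable instance with $M=K=2$ and $d=5$ satisfies*

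$$T_{\rm avg}=\frac1{\lambda_{\min}(W^\top W)},\qquad T_{\rm head}\le(1+C\|W\|)\sum_{t\ge0}\|(I-\Gamma)^t\|+C,\tag{7}$$

*where $\Gamma=W^\top JW$. For every sequence of leaders, the first two coordinates $X_t$ of $e_t$ obey $X_{t+1}=(I-\Gamma)X_t$.*

**Proof** Put $\Sigma=\operatorname{diag}(s_1,s_2)$ and $U=\Sigma^{-1/2}W$. For small $W$, the matrix $R=(I-UU^\top-yy^\top)^{1/2}$ is defined and uniformly positive definite. The $2\times5$ matrix $V=[\,U\ \ y\ \ R\,]$ has orthonormal rows. Call the three corresponding coordinate blocks $X$, $Y$ and $Z$.

Choose $h_i\in(0,L]$ with $1-(1-\eta h_i)^{n_l}=s_i$. Give the four clients equal weights and the Hessians

$$H_{km}=E_{km}H_0E_{km},\qquad H_0=V^\top\operatorname{diag}(h_1,h_2)V,\qquad E_{km}=\operatorname{diag}\big(I_2,(-1)^m,(-1)^kI_2\big).$$

Two inputs per client realize these Hessians: take the columns of $E_{km}V^\top$, scaled by $\sqrt{2h_i}$. Label all inputs using one vector $w^*$.

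We have $B_{km}=E_{km}V^\top\Sigma VE_{km}$ and $P_{km}=E_{km}V^\top\varphi(\Sigma)VE_{km}$. Averaging over $k$ removes the $XZ$ and $YZ$ blocks. Averaging over $m$ also removes the $XY$ block. Thus, for $e=(X,Y,Z)$,

$$B=\operatorname{diag}\big(W^\top W,\ \|v\|^2,\ R\Sigma R\big),\qquad (B_m-B)e=(-1)^m\big(W^\top vY,\ v^\top WX,\ 0\big).$$

In particular $B\succ0$, and so $H\succ0$.

The $XX$ and $YY$ blocks of $P_{km}$ do not depend on $k$ or $m$, and its $XY$ block is $(-1)^mW^\top u$. In (1), the terms from the two diagonal blocks therefore cancel between the sectors. For any leaders, we obtain

$$\begin{aligned}
X_{t+1}&=(I-W^\top W-W^\top uv^\top W)X_t,\\
Y_{t+1}&=(1-\|v\|^2-u^\top WW^\top v)\,Y_t,\\
\|Z_{t+1}\|&\le\|I-R\Sigma R\|\,\|Z_t\|+\|W\|\big(\|X_t\|+|Y_t|\big).
\end{aligned}$$

The last line uses $\|v\|\le1$ and $\|P_{km}\|\le1$.

Since $0<\|v\|<1$, there is $\kappa>0$ such that, for all small $W$, both $\|I-R\Sigma R\|$ and the modulus of the multiplier of $Y_t$ are at most $1-\kappa$. For a unit $e_0$, it follows that

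$$\sum_t|Y_t|\le\frac1\kappa,\qquad \sum_t\|Z_t\|\le\frac1\kappa\Big(1+\|W\|\sum_t\|X_t\|+\frac{\|W\|}{\kappa}\Big).$$

This gives the bound on $T_{\rm head}$. For small $W$, the least eigenvalue of $B$ lies in its first block, which gives $T_{\rm avg}$. ∎

Replacing $H_0$ by $(1-\delta)H_0+\delta LI$ preserves the block structure and changes every block continuously. Each example below can therefore be given strongly convex local losses by taking $\delta>0$ sufficiently small.

### B.3. Tightness

The form $o^\top Jo$ equals $1$ at a unit vector orthogonal to $v$. It therefore takes every value $j\in[j_0,1]$ on the unit circle. Given such a $j$, choose an orthogonal matrix $O$ whose second column attains it. Set $W=\varepsilon O\operatorname{diag}(\alpha,1)$, where $0<\alpha<1$ and $0<\varepsilon\le\varepsilon_0$. Then

$$T_{\rm avg}=\frac1{\varepsilon^2\alpha^2},\qquad \Gamma=\varepsilon^2\begin{pmatrix}\alpha^2a&\alpha b\\ \alpha b'&j\end{pmatrix},\qquad \det\Gamma=\varepsilon^4\alpha^2\Delta,\tag{8}$$

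with $|a|,|b|,|b'|\le\|J\|$.

Note that $S\ge1+\varphi(\bar s)>1$. Fix $\beta\in(1/S,1)$, apply Lemma 10, and choose $j\in[j_0,1]$ with $0<j<\beta\Delta$. As $\alpha\to0$, the matrix $\Gamma$ tends to $\operatorname{diag}(0,\varepsilon^2j)$, whose eigenvalues are simple. Hence the spectral projections of $\Gamma$ tend to the coordinate projections. By the determinant in (8), its eigenvalues are

$$\varepsilon^2j+o(1)\qquad\text{and}\qquad(1+o(1))\,\varepsilon^2\alpha^2\Delta/j .$$

Consequently, $\sum_t\|(I-\Gamma)^t\|\le(1+o(1))\,T_{\rm avg}\,j/\Delta$. By (7),

$$\liminf_{\alpha\to0}\frac{T_{\rm avg}}{T_{\rm head}}\ge\frac{\Delta}{j(1+C\varepsilon)} .$$

The right side exceeds $1/\beta$ for small $\varepsilon$. Letting $\beta\downarrow1/S$ completes the proof of Theorem 2, including the case $S=\infty$. ∎

## Appendix C. Proof of Theorem 3

### C.1. Stability below the Threshold

**Lemma 12** *Let $0\preceq P_m\preceq I$ be arbitrary, and define $F$ by (2). Suppose that, for some $c>0$ and $D'\in[0,1]$,*

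$$\sum_mp_m(P_m-cB_m)^2\preceq4cD'B.\tag{9}$$

*Let $\theta=\min\{1-D',3/5\}$. Then $|x^*Fx|\le\|x\|^2-\theta\,x^*Bx$ for all $x\in\mathbb C^d$.*

**Proof** Let $\|x\|=1$, and put $b=x^*Bx$, $a=1-b$ and $\zeta=\operatorname{Cov}(P_mx,B_mx)$. Then $x^*Fx=a-\zeta$.

Taking the second moment about $x/2$ gives $\operatorname{Var}(P_mx)\le\frac14$. Also, $\operatorname{Var}(B_mx)\le b-\|Bx\|^2\le ab$. Hence $|\zeta|\le\frac12\sqrt{ab}$. Moreover, $2|\zeta|\le\operatorname{Var}(P_mx)/c+c\operatorname{Var}(B_mx)$, so (9) gives

$$|\zeta|-\operatorname{Re}\zeta\le\frac1{2c}\operatorname{Var}\big((P_m-cB_m)x\big)\le2D'b .$$

There are three cases.

- If $|\zeta|\le D'b$, then $|a-\zeta|\le a+D'b=1-(1-D')b$.
- If $D'b<|\zeta|\le a$, the same bound follows from
$$|a-\zeta|^2=(a-|\zeta|)^2+2a(|\zeta|-\operatorname{Re}\zeta)\le(a-D'b)^2+4aD'b=(a+D'b)^2 .$$
- If $|\zeta|>a$, then $a<\frac12\sqrt{ab}$, so $a<\frac15$ and $|\zeta|\le\frac15$. Thus $|a-\zeta|\le\frac25\le1-\frac35b$. ∎

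Suppose $D<1$, and let $c$ attain the minimum in (3). Then $(P_{km}-cB_{km})^2\preceq4cDB_{km}$, and Jensen's inequality gives (9) with $D'=D$. Applying Lemma 12 to eigenvectors shows that $F$ has spectral radius at most $1-\theta\lambda<1$. The expected global model follows a fixed affine recursion with linear part $F$, so it converges.

For the mean-square claim, write $e_{t+1}=Fe_t+N_t$, where $N_t$ has conditional mean zero. Let $p_{\max}=\max_mp_m$. The leaders are independent and $\|P_{km}-\frac12I\|\le\frac12$, so

$$\mathbb E\big[\|N_t\|^2\mid e_t\big]\le\frac14\sum_mp_m^2\|(B_m-B)e_t\|^2\le\frac{p_{\max}}4\|e_t\|_B^2 .$$

Apply Lemma 12 to $x(\omega)=\sum_{t=0}^n\omega^te_t$, and average $\omega\,x(\omega)^*Fx(\omega)$ over the unit circle. This gives

$$\sum_{t<n}e_{t+1}^\top Fe_t\le\sum_{t\le n}\big(\|e_t\|^2-\theta\|e_t\|_B^2\big).$$

Since $\mathbb E[e_{t+1}^\top Fe_t]=\mathbb E\|e_{t+1}\|^2-\mathbb E\|N_t\|^2$, taking expectations yields

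$$\Big(\theta-\frac{p_{\max}}4\Big)\sum_{t\le n}\mathbb E\|e_t\|_B^2\le\|e_0\|^2 .$$

The coefficient is positive when $p_{\max}<4(1-D)$. As $B\succ0$, part (a) follows.

### C.2. Divergence and Acceleration above the Threshold

Suppose $D>1$. Lemma 10 with $\beta=0$ gives $j_0<0$. We use (8) with $\varepsilon=\varepsilon_0$.

**Divergence.** Take $j=j_0$ and $\alpha$ small. Then $\Gamma$ has negative trace and positive determinant, so both its eigenvalues have negative real part. Both eigenvalues of $I-\Gamma$ thus have modulus greater than one. By Lemma 11, $\|X_t\|$ grows exponentially whenever $X_0\ne0$, whichever leaders are drawn. This proves (b).

**Acceleration.** Take $j=3\alpha$ and let $\alpha\to0$. The matrix $\Gamma/(\varepsilon^2\alpha)$ has bounded entries, trace $3+O(\alpha)$, and determinant $\Delta\in[1,2]$. Its eigenvalues tend to the distinct positive numbers $\frac12(3\pm\sqrt{9-4\Delta})$, so its spectral projections remain bounded. Hence $\sum_t\|(I-\Gamma)^t\|=O(1/\alpha)$. By (7) and (8), $T_{\rm head}=O(\sqrt{T_{\rm avg}})$. The matching lower bound is in (4). This proves (c). ∎

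## Appendix D. Proof of Corollary 4 and Theorem 5

### D.1. Proof of Corollary 4

(a) For $s>0$, direct expansion shows that

$$1+\phi\le2\Big(1-\frac{(\phi-s)^2}{4s}\Big)\iff\phi^2\le1-(1-s)^2 .\tag{10}$$

The right side holds whenever $0\le\phi\le1-(1-s)^2$. This includes $\phi=\varphi(s)$ when $r\le2$. Taking $c=1$ gives $S\le2$.

(b) Now $\bar s=1$, $\varphi(1)=1$ and $g_c(1)=(c-1)^2/(4c)$. The point $s=1$ shows that $S\ge2$. It also shows that, if $S=2$, every minimizing sequence of multipliers tends to $1$. In that case (10) holds with $\phi=\varphi(s)$ for all $s>0$. Writing $a=1-s$, this says $(1-a^r)^2\le1-a^2$, which fails for small $a>0$ when $r>2$.

Let $c_*=3+2\sqrt2$, the larger root of $(c-1)^2=4c$. Substituting $x=\sqrt{c_*s}$ and taking logarithms shows that

$$\varphi(s)<c_*s+2\sqrt{c_*s}\ \text{ for all }s\in(0,1]\iff r<r^* .\tag{11}$$

The inequality is automatic for $x\ge\sqrt2-1$. The minimum in (5) exists because the ratio tends to infinity at both endpoints.

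For $r\le2$, part (a) gives $D<1$. Suppose $2<r<r^*$. By (11), continuity and compactness, some $c\in(1,c_*)$ satisfies $(\varphi(s)-cs)_+^2<4cs$ for all $s\in(0,1]$. This gives $g_c(s)<1$ where $\varphi(s)\ge cs$. Elsewhere, $\varphi(s)\ge s$ gives $g_c(s)\le(c-1)^2/(4c)<1$. Thus $D<1$.

If $r>r^*$, some $s$ has $\varphi(s)>c_*s+2\sqrt{c_*s}$. Then $g_c(s)>1$ for all $c\le c_*$, while $g_c(1)>1$ for all $c>c_*$. Thus $D>1$.

(c) Suppose $D\le1$, with optimal multiplier $c$. From $g_c(\bar s)\le1$ and $\varphi\le1$, we get $c\le c_*/\bar s$. For $r\ge1/\bar s$, the inequality $g_c(1/r)\le1$ gives

$$1-\exp(-1)\le\varphi(1/r)\le c/r+2\sqrt{c/r}.$$

This is impossible for large $r$. ∎

### D.2. Proof of Theorem 5

Here $P_m=B_m$. Put $A=I-B$ and $Q=\sum_mp_m(B_m-B)^2$, so that $F=A-Q$ is symmetric. Since $0\preceq Q\preceq B-B^2$, we have

$$A^2\preceq F\preceq A\preceq\rho I .$$

Thus $\|F^t\|\ge\rho^{2t}$, and Jensen's inequality gives the lower bound.

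For the upper bound, condition on $e_t=e$ and put $v_m=(B_m-B)e$. Bound the variance of $B_{k_mm}v_m$ by its second moment about $v_m$. Independence of the leaders and $p_m(I-B_m)\preceq A\preceq\rho I$ give

$$\mathbb E\|N_t\|^2\le\sum_mp_m^2\,v_m^\top(I-B_m)v_m\le\rho\,e^\top Qe .$$

Therefore $\mathbb E\|e_{t+1}\|^2\le\rho\,e^\top Fe+\rho\,e^\top Qe=\rho\,e^\top Ae\le\rho^2\|e\|^2$. Iterating completes the proof. ∎

## Appendix E. Proof of Propositions 6 and 7

### E.1. Proof of Proposition 6

(a) Condition on the past. Let $P'_{km}$ be the expected matrix applied by the leader of sector $m$, given that this leader is client $k$. It is a mixture of the matrices $I-(I-\eta H_{km})^n$ with $n\le2n_l$. Hence it commutes with $B_{km}$, and their joint eigenvalues satisfy $0\le\phi\le1-(1-s)^2$. The conditional mean of $\hat G_t$ is the corresponding matrix $G'$ of Lemma 9. By (10), that lemma applies with $c=1$ and $\sigma=2$.

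Since $(\phi-s)^2\le s$, we also have

$$y^\top(G'-B)y\ge-\tfrac14\operatorname{Var}\big((P'_m-B_m)y\big)\ge-\tfrac14\|y\|_B^2 .$$

Thus $\psi_t:=e_t^\top G'e_t\ge\frac34\|e_t\|_B^2$. Applying Lemma 8 to the realized matrix $\hat G_t$ gives

$$\mathbb E\big[\|e_{t+1}\|^2\mid\text{past}\big]\le\|e_t\|^2-2\psi_t+\tfrac54\|e_t\|_B^2\le\|e_t\|^2-\tfrac13\psi_t .$$

Take $e_0=x$, a unit vector with $Bx=\lambda x$. Then $\sum_t\mathbb E\psi_t\le3$. Let $a_t=\mathbb E[x^\top e_t]$. By (6) and Jensen's inequality, $(a_t-a_{t+1})^2\le2\lambda\,\mathbb E\psi_t$. The Cauchy–Schwarz inequality now gives $\mathbb E\|e_t\|\ge a_t\ge1-\sqrt{6\lambda t}$. Finally,

$$\sum_t\mathbb E\|e_t\|\ge\int_0^{1/(6\lambda)}\big(1-\sqrt{6\lambda t}\big)\,dt=\frac1{18\lambda}.$$

(b) Consider the round following $t\ge4L/\mu$ completed rounds. Let $e$ be the error at its start. If $e=0$, all gradients vanish, so assume $e\ne0$. Let $\zeta=L\sum_\tau\eta_\tau$, where the sum runs over the round's local steps. These steps have $\tau>tn_l$, so $\zeta<2L/(\mu t)\le\frac12$.

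In this round, $B_{km}=I-\prod_\tau(I-\eta_\tau H_{km})$. This matrix commutes with $H_{km}$ and lies between $0$ and $(\zeta/L)H_{km}$. Hence $B_{km}^2\preceq(\zeta^2/L)H_{km}$, and

$$L\sum_mp_m\|B_me\|^2\le\zeta^2\|e\|_H^2 .\tag{12}$$

Let $w_m$ be the sector averages, $z$ the global average, and $H_m=\sum_kq_{km}H_{km}\preceq LI$. The global distillation loss of [4] is $\tilde{\mathcal L}(w)=\frac12\sum_mp_m\|w-w_m\|_{H_m}^2$. Since $z-w_m=(B_m-B)e$, inequality (12) gives $2\tilde{\mathcal L}(z)\le\zeta^2\|e\|_H^2$. Since $w_m-w^*=e-B_me$, the triangle inequality and (12) give $2\tilde{\mathcal L}(w^*)\ge(1-\zeta)^2\|e\|_H^2$. Thus $\tilde{\mathcal L}(z)<\tilde{\mathcal L}(w^*)$, and distillation stops before its first step. ∎

### E.2. Proof of Proposition 7

Let client 1 lead each sector. The recursion is deterministic and is given by (2) with $P_m=B_{1m}$. We have

$$(B_{1m}-cB_m)x=\frac1K\sum_k(K\mathbf 1_{k=1}-c)B_{km}x .$$

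By the Cauchy–Schwarz inequality, the squared norm of this vector is at most $(K-2c+c^2)\,x^\top B_mx$. Taking $c=\sqrt K$ gives (9) with $D'=(\sqrt K-1)/2$. For $K\le9$, Lemma 12 bounds the spectral radius of $F$ by one, which excludes exponential growth.

For $K\ge10$, take $d=2$ and two sectors of equal weight. In sector $m$, give the leader the Hessian $Laa^\top$ and every other client the Hessian $Lbb^\top$, where

$$a=\big((-1)^m\varepsilon,\ \sqrt{1-\varepsilon^2}\big),\qquad b=\big(-(-1)^m\varepsilon/2,\ \sqrt{1-\varepsilon^2/4}\big).$$

Since $\eta=1/L$, each $B_{km}=P_{km}$ is the projection onto the client's vector. The two sectors are mirror images, so $G$ is diagonal. With $q=1/K$, its first entry is

$$\varepsilon^2\Big(q+\frac{1-q}4\Big)+\varepsilon^2\Big(q-\frac{1-q}2\Big)+O(\varepsilon^4)=\frac{9q-1}{4}\,\varepsilon^2+O(\varepsilon^4).$$

This is negative for small $\varepsilon>0$, so $F$ has an eigenvalue greater than one. ∎
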